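\documentclass[reqno]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=2cm,letterpaper]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=black]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{S\arabic{lem}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eo}{\mathsf{E}}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\cov}{\mathsf{cov}}
\newcommand{\nd}{\mathsf{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mbs}{\mathbf{s}}
\newcommand{\se}{\widehat{\mathrm{se}}}
\newcommand{\cond}{\xrightarrow{\mathrm{d}}}
\newcommand{\Fr}{\mathrm{F}}

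\title{Optimal inference for spatial dependence in functional conditional autoregressive models with noisy observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the spatial dependence parameter of a functional conditional autoregressive model can be estimated when each of $n$ curves is recorded at $m$ points, with Gaussian measurement error of known, possibly zero, variance. Our estimator solves an exactly unbiased linear estimating equation and selects its own truncation level. On an expanding lattice we prove three results. First, the estimator is superconsistent and asymptotically normal with no condition on eigengaps. For fully observed curves of infinite rank its rate is $n$, whereas the central limit theorem of Kim (2026) is confined to rates $o(n^{2/3})$. Second, the estimator attains the minimax rate for every regularly decaying sequence of eigenvalues. For eigenvalues of order $j^{-\gamma}$, this rate is $(np_n)^{1/2}$ with $p_n\asymp\min\{m^{1/\gamma},(mn)^{1/(2\gamma)},n\}$, so it has two phase transitions. Third, for such eigenvalues the Cram\'er--Rao bound can be attained if and only if $m=o(n)$, and our estimator then attains it. For smooth curves, efficiency extends to $m=o(n^{\gamma})$.
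\end{abstract}

\section{Introduction}

Many environmental and public health data sets consist of one curve for each county or district, and curves from adjacent areas tend to resemble each other. A first task is to measure the strength of this resemblance. The curves themselves, however, are rarely available. A pollution trajectory, for example, is known through finitely many readings, each of which carries an error.

Conditional autoregressive (CAR) models describe areal data through the distribution of each observation given its neighbors. They go back to \citet{besag} for scalars and \citet{mardia} for vectors, and \citet{zhang} gave a Bayesian version for basis coefficients of curves. \citet{kim} formulated a functional CAR (FCAR) model directly in a Hilbert space, with a covariance operator $\Gamma$ and a scalar dependence parameter $\eta$. The main result of that paper, its Theorem~2, concerns an estimator of $\eta$ based on $p$ principal components. It asserts asymptotic normality at the superconsistent rate $\sqrt{np}$, where $n$ is the number of sites. It requires exactly observed curves, a condition on the eigengaps of $\Gamma$, and $p^3/n\to0$.

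Superconsistency arises because every principal component, however small its variance, is equally informative about $\eta$. Components of small variance are also the first to be lost in measurement error. The aim of this paper is to find how much superconsistency remains with $m$ noisy readings per curve, and to give a central limit theorem at the best possible rate. Exactly observed curves are included as a special case.

The closest earlier work, besides \citet{kim}, is \citet{mccullagh}. For $k\le n$ parallel series observed without error and having an unknown cross-covariance, he showed that the invariant likelihood has information proportional to $k(n-k)$. He also proposed a likelihood invariant under triangular transformations. His formula at $k=n/2$ already points to the rate $n$ in the absence of noise. That approach, like the theory of matrix normal models \citep[cf.][]{franks}, relies on a separable covariance, and measurement error destroys separability. Phase transitions caused by discrete sampling have been studied for the mean function \citep{caiyuan}, for principal components \citep{yanyao}, and for the mean and covariance of spatial functional data \citep{dettehu,hudette}. Those targets cannot be estimated faster than root-$n$. To our knowledge, no minimax or efficiency theory is available for the FCAR dependence parameter under measurement error.

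Our estimator uses the eigenvectors of the neighborhood matrix to turn the data into independent observations. Some of these are used to learn weights. The others enter an estimating equation that has mean zero for all admissible weights. Errors in estimating $\Gamma$ therefore cause no bias in the equation, and no eigenfunction has to be estimated consistently.

The theory consists of a uniform central limit theorem with a risk bound (Theorem~\ref{thm:clt}), a matching minimax lower bound (Theorem~\ref{thm:lower}), and a necessary and sufficient condition for efficiency (Theorem~\ref{thm:eff}). When $m$ is of order $n$ or larger, the classical information bound cannot be reached, because the eigenfunctions are unknown. We quantify this loss by two arguments based on the Gram matrix of the data. The results also give a test for spatial dependence with the optimal detection rate. All proofs are in the appended supplement.

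\section{Functional conditional autoregressive models with measurement error}\label{sec2}

Let $Y(\mbs_1),\dots,Y(\mbs_n)$ be random elements of a separable Hilbert space, and let $\bm W=[w_{ij}]$ be a symmetric neighborhood matrix with zero diagonal. As in the theory of \citet{kim}, the mean is taken to be zero. The FCAR model is
\begin{align*}
Y(\mbs_i)\mid \{Y(\mbs_j):j\ne i\}\sim\mathsf{Gaussian}\Big(\eta\sum_{j}w_{ij}Y(\mbs_j),\ \Gamma\Big).
\end{align*}
That is, the curves are jointly Gaussian with $\cov[Y(\mbs_i),Y(\mbs_j)]=\{(\bm I_n-\eta\bm W)^{-1}\}_{ij}\Gamma$.

Suppose that we record $Y(\mbs_i)(t_u)+\sigma e_{iu}$ for $u=1,\dots,m$, where the $e_{iu}$ are standard normal, independent of each other and of the curves. Collect the readings of each site in a vector and divide by $\sqrt m$. This gives an instance of the model
\begin{align}\label{model}
X(\mbs_i)=Y(\mbs_i)+\nu^{1/2}e_i\in\HH_m,\qquad i=1,\dots,n,
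\end{align}
where $\HH_m$ is a Hilbert space of dimension $m$, the $Y(\mbs_i)$ follow an FCAR model in $\HH_m$, and the $e_i$ are independent standard Gaussian vectors. For readings on a grid, $\nu=\sigma^2/m$, and $\Gamma$ is the matrix of values of the covariance kernel divided by $m$. We allow any known $\nu\ge0$. We also allow $m=\infty$ when $\nu=0$, which is the setting of \citet{kim}. From now on, $\Gamma$ is the trace class covariance operator on $\HH_m$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenvectors $\phi_j$. We put $\lambda_j=0$ for $j>m$.

Let $\omega_1\le\dots\le\omega_n$ be the eigenvalues of $\bm W$, with orthonormal eigenvectors $(u_{k1},\dots,u_{kn})^\top$. Define
\begin{align*}
a_k(\eta)=(1-\eta\omega_k)^{-1},\qquad b_k(\eta)=\omega_ka_k(\eta)=\frac{d}{d\eta}\log a_k(\eta).
\end{align*}

\begin{prop}\label{prop}
The variables $V_k=\sum_iu_{ki}X(\mbs_i)$, $k=1,\dots,n$, are independent, and
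\[
V_k\sim\mathsf{Gaussian}(0,\Sigma_k),\qquad \Sigma_k=a_k(\eta)\Gamma+\nu I.
\]
\end{prop}

When $\nu=0$, the $\Sigma_k$ are proportional, so $\Gamma$ can be removed by invariance under linear maps. When $\nu>0$, this is no longer possible.

\section{Estimation}\label{sec3}

For a fixed self-adjoint operator $M_k$ of finite rank, put $Q_k=\ip{M_kV_k,V_k}-\nu\tr M_k$. Proposition~\ref{prop} gives $(1-\eta\omega_k)\eo Q_k=\tr(M_k\Gamma)$. Hence, for any index set $J$,
\begin{align}\label{unbiased}
\sum_{k\in J}M_k=0\quad\Longrightarrow\quad \eo\sum_{k\in J}(1-\eta\omega_k)Q_k=0\quad\text{for every }\Gamma .
\end{align}
The corresponding estimating equation is linear in $\eta$. It remains unbiased when the $M_k$ are computed from $\{V_k:k\notin J\}$. Learning a nuisance parameter from a small part of the sample in this way follows \citet{bickel}.

Let $\Theta$ be the parameter interval. For $\vartheta\in\Theta$ and $\lambda>0$, define
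\begin{align*}
\psi_k(\vartheta,\lambda)=\left\{\frac{a_k(\vartheta)\lambda}{a_k(\vartheta)\lambda+\nu}\right\}^2,\qquad
\bar b_J(\vartheta,\lambda)=\frac{\sum_{k\in J}\psi_k(\vartheta,\lambda)b_k(\vartheta)}{\sum_{k\in J}\psi_k(\vartheta,\lambda)}.
\end{align*}
Given positive numbers $\hat\lambda_j$ and orthonormal vectors $\hat\phi_j$, $j\le\hat p$, we use
\begin{align}\label{weights}
M_k=\sum_{j=1}^{\hat p}\frac{\psi_k(\vartheta,\hat\lambda_j)}{\hat\lambda_j}\{b_k(\vartheta)-\bar b_J(\vartheta,\hat\lambda_j)\}\,\hat\phi_j\otimes\hat\phi_j,
\qquad
\check\eta(\vartheta,J)=\frac{\sum_{k\in J}Q_k}{\sum_{k\in J}\omega_kQ_k}.
\end{align}
These $M_k$ sum to zero over $J$. Throughout, a ratio with zero denominator is set to zero.

To split the sample, let $s_n=\max\{4,\lceil(n/m)^{1/2}\rceil\}$ and $N=\lfloor n/s_n\rfloor$, so that $N\asymp\min\{n,(mn)^{1/2}\}$. Put $J_l=\{l,l+s_n,\dots,l+(N-1)s_n\}$ for $l=1,2,3$, and let $J_4$ contain the remaining indices. For a constant $K_0$ specified in Section~\ref{sec4}, set
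\[
q=\lfloor N/(32K_0^2)\rfloor,\qquad \delta=K_0\left\{\frac{\min(m,q)+\log n}{N}\right\}^{1/2}.
\]
Algorithm~\ref{alg} states the procedure.

\begin{algorithm}[htbp]
\caption{Estimation of $\eta$ by an unbiased linear equation}\label{alg}
\begin{algorithmic}[1]
\State Let $\mathbb S$ be the span of the $V_k$ for the first $q$ indices $k\in J_1$, and let $P$ be the orthogonal projection onto $\mathbb S$.
\State Compute the eigenvalues $\hat c_1\ge\hat c_2\ge\cdots$ and eigenvectors $\hat\phi_j$ of $\hat\Sigma=N^{-1}\sum_{k\in J_2}PV_k\otimes PV_k$ on $\mathbb S$.
\State Set $\hat p=\#\{j:\hat c_j>(1+4\delta)\nu\}$. In \eqref{weights}, use $\hat\lambda_j=(\hat c_j-\nu)/\bar a(\vartheta)$, where $\bar a(\vartheta)=N^{-1}\sum_{k\in J_2}a_k(\vartheta)$.
\State Let the pilot estimate $\tilde\eta$ be the point of $\Theta$ nearest to $\check\eta(0,J_3)$.
\State Let the final estimate $\hat\eta$ be the point of $\Theta+[-1,1]$ nearest to $\check\eta(\tilde\eta,J_4)$.
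\State With $M_k$ and $Q_k$ from Step 5, and $k'$ the cyclic successor of $k$ in $J_4$, compute
\[
\hat v=2\sum_{k\in J_4}(1-\hat\eta\omega_k)^2\ip{M_kV_k,V_{k'}}^2,\qquad \se=\hat v^{1/2}\Big/\Big|\sum_{k\in J_4}\omega_kQ_k\Big|.
\]
\end{algorithmic}
\end{algorithm}

Step 1 borrows the idea of the randomized range finder \citep{halko}. It lowers the dimension far enough for Step 2 to have a small relative error, and we show that it keeps a fixed fraction of the usable signal.

\begin{rem}
Suppose that the rows of $\bm W$ have a common sum, as on a torus. Then the constant vector is an eigenvector, and an unknown common mean affects only one $V_k$, which can be discarded. The proofs use $\bm W$ only through Lemma~\ref{lem:design}, which remains true after one index is deleted.
\end{rem}

\section{Asymptotic theory}\label{sec4}

We work on an expanding lattice, so $n\to\infty$. All of $\bm W$, $\Theta$, $\eta\in\Theta$, $m$, $\nu$ and $\Gamma$ may depend on $n$. For a fixed constant $K$, the spatial assumptions are as follows.
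\begin{enumerate}[label=(D\arabic*)]
\item $\|\bm W\|_{\mathrm{op}}\le K$ and $\|\bm W\|_{\Fr}^2\ge n/K$.\label{D1}
\item $\Theta$ is a closed interval of length at least $1/K$ that contains $0$, and $\bm I_n-\vartheta\bm W\succeq K^{-1}\bm I_n$ for all $\vartheta\in\Theta$.\label{D2}
\end{enumerate}
For binary weights, Assumption~\ref{D1} holds if each site has between $1$ and $K$ neighbors. Assumption~\ref{D2} replaces the requirement $\|(\bm I_n-\eta\bm W)^{-1}\|_{\Fr}=O(1)$ of \citet{kim}. Some replacement is necessary. The numbers $1-\eta\omega_k$ average to one, so Jensen's inequality shows that this Frobenius norm is at least $\sqrt n$.

The constant $K_0$ of Section~\ref{sec3} and the constant $K_1$ below depend only on $K$; they are fixed in the proof of Lemma~\ref{lem:train}. Write
\[
r_j=\frac{\lambda_j}{\lambda_j+\nu},\qquad \theta_n=\Big(\frac{m+\log n}{N}\Big)^{1/2},\qquad \tau_n=\nu\max\{1,(m/n)^{1/2}\},
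\]
with $\nu\theta_n=\tau_n=0$ if $\nu=0$. We use two assumptions on the covariance operator.
\begin{enumerate}[label=(C\arabic*)]
\item $\lambda_1>K_1\nu\theta_n$.\label{C1}
\item For a fixed constant $L$, we have $L\lambda_1>\nu$ and $\sum_{j>k}\lambda_j\le Lk\lambda_k$ for all $k\ge1$.\label{C2}
\end{enumerate}
Assumption~\ref{C1} asks for one component to be detectable. If $\nu=0$, it only says that $\Gamma\ne0$. If $\nu=\sigma^2/m$ with $\sigma$ fixed, then $\nu\theta_n\to0$ for every choice of $m$. Assumption~\ref{C2} covers polynomial decay with exponent greater than one and exponential decay, and it permits ties. It is needed for optimality, but not for the validity of inference.

Two effective numbers of components appear in the results:
\begin{align*}
D_n=\sum_{j\le n}r_j^2\,\mathbb I(\lambda_j>K_1\nu\theta_n),\qquad
p_n=\min\{n,\max(1,p^\circ)\},\quad\text{where } p^\circ=\#\{j:\lambda_j>\tau_n\}.
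\end{align*}

\begin{thm}\label{thm:clt}
Suppose that Assumptions~\ref{D1}, \ref{D2} and \ref{C1} hold. There are constants $C$ and $n_0$, depending only on $K$, such that the following hold for $n\ge n_0$.
\begin{enumerate}[label=(\alph*)]
\item $\eo(\hat\eta-\eta)^4\le C(nD_n)^{-2}\le C^2/n$. In addition, $\se=O_p\{(nD_n)^{-1/2}\}$.
\item With $\Phi$ the standard normal distribution function,
\[
\sup_{x\in\R}\Big|\pr\Big(\frac{\hat\eta-\eta}{\se}\le x\Big)-\Phi(x)\Big|\le Cn^{-1/5}.
\]
\item If Assumption~\ref{C2} also holds, then $\eo(\hat\eta-\eta)^2\le C'/(np_n)$, where $C'$ depends only on $K$ and $L$.
\end{enumerate}
\end{thm}

In the setting of \citet{kim}, $D_n=\min(n,\operatorname{rank}\Gamma)$. Theorem~\ref{thm:clt} then gives asymptotic normality at rate $n$ for every $\Gamma$ of infinite rank. For comparison, the restriction $p^3/n\to0$ limits the rate $\sqrt{np}$ of Kim's estimator to $o(n^{2/3})$. For Brownian motion, the eigengap condition of that paper limits it further to $o(n^{15/28})$.

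The next result shows that $p_n$ is the correct number of components, even for a statistician who knows all the eigenvalues. Let $\mathcal G(\lambda)$ be the set of covariance operators on $\HH_m$ with the given eigenvalues $\lambda=(\lambda_j)$.

\begin{thm}\label{thm:lower}
Suppose that $m<\infty$ and that Assumptions~\ref{D1}, \ref{D2} and \ref{C2} hold. There are positive constants $c$, $C$ and $n_0$, depending only on $K$ and $L$, such that for $n\ge n_0$,
\[
\inf_T\ \sup_{\eta\in\Theta,\ \Gamma\in\mathcal G(\lambda)}\eo(T-\eta)^2\ge\frac{c}{np_n},
\]
where $T$ ranges over all estimators. Moreover, for any test between two values $\eta,\eta'\in\Theta$, the two error probabilities, each maximized over $\mathcal G(\lambda)$, sum to at least $1-C|\eta-\eta'|(np_n)^{1/2}$.
\end{thm}

The constants do not depend on $m$. Taking $\nu=0$, the theorem thus also covers fully observed curves of any finite rank.

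\begin{cor}\label{cor:phase}
Suppose that Assumptions~\ref{D1} and \ref{D2} hold and that
\begin{align}\label{poly}
\nu=\sigma^2/m,\qquad \lambda_j\asymp j^{-\gamma}\ \text{ uniformly in } j\le m<\infty,
\end{align}
for fixed $\sigma>0$ and $\gamma>1$. Then the minimax root mean squared error over $\Theta\times\mathcal G(\lambda)$ is of order
\[
\begin{cases}
n^{-1/2}m^{-1/(2\gamma)}, & 1\le m\le n,\\
n^{-1/2}(mn)^{-1/(4\gamma)}, & n\le m\le n^{2\gamma-1},\\
n^{-1}, & m\ge n^{2\gamma-1},
\end{cases}
\]
and $\hat\eta$ attains this order without knowledge of $\gamma$.
\end{cor}

In the first phase, a component is useful when its variance exceeds the noise level $\nu$. In the second, its variance must exceed the larger level $\nu(m/n)^{1/2}$, which is the threshold familiar from spiked covariance models \citep{bbp,paul}. In the third, the number of curves is the only limit. For Brownian motion on the grid $t_u=u/m$, we have $\lambda_j=[2m\sin\{(2j-1)\pi/(4m+2)\}]^{-2}$. Thus $\gamma=2$, and the transitions occur at $m=n$ and $m=n^3$. The factor $m^{-1/4}$ in the first phase agrees with the rate of \citet{gloter} for the volatility of one noisy path.

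We now turn to sharp constants. Define $i_J(\vartheta,0)=0$ and, for $\lambda>0$,
\begin{align}\label{info}
i_J(\vartheta,\lambda)=\frac12\min_{x\in\R}\sum_{k\in J}\psi_k(\vartheta,\lambda)\{b_k(\vartheta)-x\}^2,\qquad
\mathcal I_n=\sum_{j=1}^m i_{[n]}(\eta,\lambda_j),
\end{align}
where $[n]=\{1,\dots,n\}$. The minimum is attained at $x=\bar b_J(\vartheta,\lambda)$. The quantity $\mathcal I_n$ is the variance of the score for $\eta$ after projecting out the scores for the $\lambda_j$. The scores for the off-diagonal entries of $\Gamma$, in its eigenbasis, are orthogonal to all of these. Hence $1/\mathcal I_n$ is the Cram\'er--Rao bound when $\Gamma$ is unknown.

Let $\mathcal N_n$ consist of the pairs $(\eta',\Gamma')$ such that $\eta'\in\Theta$, $|\eta'-\eta|\le n^{-1/4}$, and each ordered eigenvalue of $\Gamma'$ is within a factor $\exp(n^{-1/4})$ of the corresponding $\lambda_j$. The eigenvectors are unrestricted. The local minimax risk is
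\[
R_n=\inf_T\sup_{(\eta',\Gamma')\in\mathcal N_n}\eo_{\eta',\Gamma'}(T-\eta')^2 .
\]

\begin{thm}\label{thm:eff}
Suppose that $m<\infty$ and that Assumptions~\ref{D1}, \ref{D2} and \ref{C2} hold.
\begin{enumerate}[label=(\alph*)]
\item $\liminf_n\mathcal I_nR_n\ge1$, and this remains true if the eigenvectors are known.
\item If $m/n\to0$, then $\mathcal I_n^{1/2}(\hat\eta-\eta)\cond\nd(0,1)$ and $\mathcal I_n\sup_{\mathcal N_n}\eo_{\eta',\Gamma'}(\hat\eta-\eta')^2\to1$.
\item If \eqref{poly} holds and $\liminf_n m/n>0$, then $\liminf_n\mathcal I_nR_n>1$.
\end{enumerate}
In particular, under \eqref{poly}, $\mathcal I_nR_n\to1$ if and only if $m/n\to0$.
\end{thm}

Like \citet{kim}, we have assumed nothing about the eigenfunctions so far. If the curves are well approximated in known subspaces, efficiency is possible whenever the number $m^{1/\gamma}$ of informative components is $o(n)$.

\begin{cor}\label{cor:smooth}
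In the setting of Corollary~\ref{cor:phase}, suppose that there are known orthogonal projections $\Pi_d$ of rank $d$ with $\tr\{(I-\Pi_d)\Gamma\}=O(d^{1-\gamma})$, uniformly in $d\le m$. Let $m=o(n^\gamma)$. Apply Algorithm~\ref{alg} to the $d$-dimensional data $\Pi_dX(\mbs_i)$, where $d=\min\{m,\lceil(nm^{1/\gamma})^{1/2}\rceil\}$. Then
\[
\mathcal I_n^{1/2}(\hat\eta-\eta)\cond\nd(0,1),\qquad \mathcal I_n\,\eo(\hat\eta-\eta)^2\to1,
\]
where $\mathcal I_n\asymp nm^{1/\gamma}$ is the information in the unprojected data.
\end{cor}

For Brownian motion, one may take $\Pi_d$ to average over $d$ blocks of consecutive grid points of nearly equal length.

By Theorem~\ref{thm:clt}, the interval $\hat\eta\pm z_{1-\kappa/2}\,\se$ has coverage $1-\kappa+O(n^{-1/5})$, uniformly under its assumptions. Here $z_{1-\kappa/2}$ is the standard normal quantile. The corresponding test of $H_0:\eta=0$ rejects when $|\hat\eta|>z_{1-\kappa/2}\,\se$. Under Assumption~\ref{C2}, its power tends to one if $|\eta|(np_n)^{1/2}\to\infty$. If instead $|\eta|(np_n)^{1/2}\to0$, Theorem~\ref{thm:lower} shows that no test has worst-case power asymptotically above its level.

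\section{Conclusion}

The dependence parameter of an FCAR model can be estimated superconsistently from noisy discrete data. The optimal rate is $(np_n)^{1/2}$, where $p_n$ counts the eigenvalues above $\nu\max\{1,(m/n)^{1/2}\}$, up to a maximum of $n$. One estimator attains this rate, provides valid standard errors, and is efficient when $m=o(n)$.

Several questions remain. We have assumed Gaussian data, a common grid and a known error variance. Some information about this variance is needed, since at $\eta=0$ the data identify only $\Gamma+\nu I$. The lower bounds are proved for finite $m$, of arbitrary size. When $m$ is at least of order $n$ and the eigenvectors are unrestricted, we have found the order of the minimax risk but not its constant. Finally, the constant $K_0$ has not been optimized, and we have not studied finite-sample performance numerically.

\section*{Supplementary material}
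\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

Assumptions~\ref{D1} and \ref{D2} hold throughout, and $n$ is sufficiently large. Positive constants $c$ and $C$, and the constants implicit in $\asymp$ and $O(\cdot)$, depend only on $K$. Where Assumption~\ref{C2} or \eqref{poly} is in force, they may also depend on the constants there. We write $a_k=a_k(\eta)$ and $\bar a=\bar a(\eta)$.

\section{Preliminaries}

Proposition~\ref{prop} follows by diagonalizing $\bm W$ in the identity
$\cov[X(\mbs_i),X(\mbs_j)]=\{(\bm I_n-\eta\bm W)^{-1}\}_{ij}\Gamma+\nu\,\mathbb I(i=j)I$.
We use three standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} Let $\xi_1,\dots,\xi_l$ be independent centered Gaussian vectors in $\R^d$ with covariances $\preceq I$, and put $x=(d+\log n)/l$. With probability at least $1-2n^{-4}$,
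\[
\Big\|l^{-1}\sum_k(\xi_k\xi_k^\top-\eo\xi_k\xi_k^\top)\Big\|_{\mathrm{op}}\le C(\sqrt x+x).
\]
This follows from Bernstein's inequality on a $1/4$-net of the sphere with at most $9^d$ points; see the proof of Theorem~4.6.1 in \citet{vershynin}.
\item\label{F2} A centered quadratic form $\xi$ in centered Gaussian variables satisfies $\eo\xi^4\le15(\eo\xi^2)^2$.
\item\label{F3} For self-adjoint $M$ and nonnegative $A$ and $B$, the quantity $\tr(MAMB)$ is nonnegative and increasing in each of $A$ and $B$. If $V\sim\mathsf{Gaussian}(0,A)$, then $\var\ip{MV,V}=2\tr(MAMA)$.
\end{enumerate}

\begin{lem}\label{lem:design}
We have $\Theta\subset[-C,C]$, and $a_0\le a_k(\vartheta)\le K$ on $\Theta$ for some $a_0=a_0(K)\in(0,1]$. Let $J$ be $J_3$, $J_4$ or $[n]$. Let $\vartheta\in\Theta$, $\lambda>0$ and $r=\lambda/(\lambda+\nu)$. Then:
\begin{enumerate}[label=(\alph*)]
\item $\psi_k(\vartheta,\lambda)\asymp r^2$, and $\sum_{k\in J}\{b_k(\vartheta)-x\}^2\ge c|J|$ for every $x\in\R$.
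\item The quantity $g_J(\vartheta,\lambda)=\sum_{k\in J}\psi_k(\vartheta,\lambda)b_k(\eta)\{b_k(\vartheta)-\bar b_J(\vartheta,\lambda)\}$ satisfies
\[
g_J(\vartheta,\lambda)\asymp i_J(\vartheta,\lambda)\asymp|J|r^2,\qquad g_J(\vartheta,\lambda)=2i_J(\vartheta,\lambda)\{1+O(|\vartheta-\eta|)\}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
We have $\sum_k\omega_k=0$ and $\sum_k|\omega_k|\ge\sum_k\omega_k^2/K\ge n/K^2$. Hence at least $n/(4K^3)$ eigenvalues are at least $1/(4K^2)$, and at least $n/(4K^3)$ are at most $-1/(4K^2)$. Together with \ref{D2}, this bounds $\Theta$ and the $a_k(\vartheta)$, and gives $\psi_k\asymp r^2$.

These two groups of indices form a final and an initial segment of $[n]$. Each therefore contains at least $c|J|$ elements of $J$, and so $\sum_{k,l\in J}(\omega_k-\omega_l)^2\asymp|J|^2$. Since
\[
b_k(\vartheta)-b_l(\vartheta)=a_k(\vartheta)a_l(\vartheta)(\omega_k-\omega_l),
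\]
part (a) follows. Writing $\psi_k=\psi_k(\vartheta,\lambda)$, we also have
\[
g_J(\vartheta,\lambda)=\frac{1}{2\sum_{k\in J}\psi_k}\sum_{k,l\in J}\psi_k\psi_l\,a_k(\eta)a_l(\eta)a_k(\vartheta)a_l(\vartheta)(\omega_k-\omega_l)^2 .
\]
The same expression with $\eta$ replaced by $\vartheta$ equals $2i_J(\vartheta,\lambda)$. A termwise comparison proves (b).
\end{proof}

\begin{lem}\label{lem:eig}
Suppose that Assumption~\ref{C2} holds.
\begin{enumerate}[label=(\alph*)]
\item If $k\ge0$ and $\lambda_{k+1}\le x$, then $\sum_{j>k}\lambda_j\le C(k+1)x$.
\item We have
\begin{align}\label{E}
0<\sum_jr_j\le C\sum_jr_j^2 .
\end{align}
\item If Assumption~\ref{C1} also holds, then $D_n\ge cp_n$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) is \ref{C2} at the index $k+1$. Part (b) is trivial if $\nu=0$. Otherwise let $k=\#\{j:\lambda_j>\nu\}$. Then $\sum_jr_j\le C(k+1)$ by (a), while $\sum_jr_j^2\ge\max\{k/4,(1+L)^{-2}\}$.

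For (c), the term $j=1$ gives $D_n\ge(1+L)^{-2}$. We may therefore assume that $p^\circ\ge1$, so that $\lambda_{p_n}>\tau_n$. For $j\le k$, Assumption~\ref{C2} gives $(k-j)\lambda_k\le Lj\lambda_j$, and hence $k\lambda_k\le(L+1)j\lambda_j$. The definition of $N$ gives $\nu\theta_n\le C\tau_n$. Thus every $j\le cp_n$ satisfies $\lambda_j>\max(\nu,K_1\nu\theta_n)$ and contributes at least $1/4$ to $D_n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:clt}}

Let $\bar\Sigma=P(\bar a\Gamma+\nu I)P$, regarded as an operator on $\mathbb S$. For $j\le\hat p$, put $\hat r_j=1-\nu/\hat c_j$, and let $\hat D=\sum_{j\le\hat p}\hat r_j^2$.

\begin{lem}\label{lem:train}
The constants $K_0$ and $K_1$ can be chosen, depending only on $K$, so that the following holds under \ref{C1}. We have $\delta\le1/4$, and the event
\[
\mathcal E=\big\{(1-\delta)\hat\Sigma\preceq\bar\Sigma\preceq(1+\delta)\hat\Sigma,\ \ \hat D\ge cD_n\big\}
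\]
has probability at least $1-Cn^{-4}$.
\end{lem}

\begin{proof}
Take $K_0\ge1$. For large $n$ we have $\log n\le q$, so $\delta\le K_0(2q/N)^{1/2}\le1/4$.

Condition on $\mathbb S$. The operator $\bar\Sigma$ is almost surely positive definite; when $\nu=0$, this is because $\mathbb S$ is orthogonal to the kernel of $\Gamma$. The vectors $\bar\Sigma^{-1/2}PV_k$, $k\in J_2$, are independent and have dimension at most $\min(m,q)$. Their covariances average to $I$ and are at most $(K/a_0)I$. By \ref{F1}, if $K_0$ is large enough, then
\[
\|\bar\Sigma^{-1/2}\hat\Sigma\bar\Sigma^{-1/2}-I\|_{\mathrm{op}}\le\delta/2
\]
with probability at least $1-2n^{-4}$. This fixes $K_0$ and gives the operator inequalities in $\mathcal E$, which we now assume.

Let $\lambda_j^P$ be the ordered eigenvalues of $P\Gamma P$ on $\mathbb S$. The min--max principle gives $\hat c_j\ge(\bar a\lambda_j^P+\nu)/(1+\delta)$. Since $(1+\delta)(1+4\delta)\le1+6\delta$,
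\begin{align}\label{keep}
\bar a\lambda_j^P>6\delta\nu\quad\Longrightarrow\quad j\le\hat p\ \text{ and }\ \hat r_j\ge\frac56\cdot\frac{\bar a\lambda_j^P}{\bar a\lambda_j^P+\nu}.
\end{align}
Note also that $m>q$ implies $q\ge cn$. Indeed, $m>q\ge c\min\{n,(mn)^{1/2}\}$ forces $m\ge cn$. We distinguish three cases.

\emph{Case 1: $\nu=0$.} Almost surely $\hat D=\dim\mathbb S=\min(q,\operatorname{rank}\Gamma)$, while $D_n=\min(n,\operatorname{rank}\Gamma)$. If the rank exceeds $q$, then $m>q$. Thus $\hat D\ge cD_n$.

\emph{Case 2: $\nu>0$ and $m\le q$.} Here $P=I$ almost surely, and $\delta=K_0\theta_n$. If $K_1\ge6K_0/a_0$, then \eqref{keep} gives $\hat r_j\ge cr_j$ for every $j$ counted in $D_n$.

\emph{Case 3: $\nu>0$ and $m>q$.} The constants in this case do not depend on $K_1$. Put $\nu_0=2\nu/a_0$, and for a small $c_1>0$ let
\[
j_0=\min\big\{\lfloor c_1q\rfloor,\ \#\{j:\lambda_j>K_1\nu\theta_n\}\big\}\ge1 .
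\]
Since $\theta_n^2\ge m/N\ge c$, a large $K_1$ ensures that $\lambda_{j_0}\ge2\nu_0$.

Let $k$ range over the $q$ indices that define $\mathbb S$. Let $\bm\Xi$ be the $j_0\times q$ matrix with entries $\lambda_j^{-1/2}\ip{V_k,\phi_j}$, $j\le j_0$. These entries are independent, with variances in $[a_0,K+1]$. Let $\bm\Xi_0$ be the matrix with entries $\ip{V_k,\phi_j}$ for those $j\le m$ with $\lambda_j<\nu_0$. Its entries are independent, with variances at most $C\nu$. By \ref{F1}, if $c_1$ is small enough, then with probability at least $1-4n^{-4}$,
\[
\bm\Xi\bm\Xi^\top\succeq(a_0q/2)\bm I_{j_0},\qquad\|\bm\Xi_0\|_{\mathrm{op}}^2\le C\nu m .
\]
Take a unit vector $y$ in the row space of $\bm\Xi$, which has dimension $j_0$, and put $f=\sum_ky_kV_k\in\mathbb S$. Then
\[
\ip{(\Gamma-\nu_0I)f,f}\ge\tfrac12\lambda_{j_0}^2\|\bm\Xi y\|^2-\nu_0\|\bm\Xi_0y\|^2\ge c\lambda_{j_0}^2q-C\nu^2m\ge(cK_1^2-C)\nu^2m .
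\]
Fix $K_1$ so large that the right side is positive. The map $y\mapsto f$ is then injective on the row space, and the min--max principle gives $\lambda_{j_0}^P>\nu_0$. By \eqref{keep}, $\hat r_j\ge5/9$ for all $j\le j_0$. Finally, $j_0\ge cD_n$ because $q\ge cn$.
\end{proof}

We treat Steps 4 and 5 of the algorithm together. Let $(\vartheta,J)$ be $(0,J_3)$ or $(\tilde\eta,J_4)$. A star indicates conditioning on the preceding blocks, which fixes $\vartheta$ and the $M_k$. Put
\[
U=\sum_{k\in J}a_k^{-1}Q_k,\qquad B=\sum_{k\in J}\omega_kQ_k,\qquad v=\var_*U,\qquad\mu=\eo_*B.
\]
Then $\eo_*U=0$ by \eqref{unbiased}, and $\check\eta(\vartheta,J)-\eta=U/B$ whenever $B\ne0$.

\begin{lem}\label{lem:mom}
On $\mathcal E$, we have $\var_*Q_k\le C\hat D$ and $\mu\asymp v\asymp|J|\hat D$. Moreover,
\[
\pr_*(B<\mu/2)+\eo_*(T-\eta)^4\le C(|J|\hat D)^{-2},
\]
where $T=\tilde\eta$ if $J=J_3$ and $T=\hat\eta$ if $J=J_4$.
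\end{lem}

\begin{proof}
For $j\le\hat p$, we have $\hat r_j\ge4\delta/(1+4\delta)\ge2\delta$. On $\mathcal E$, therefore,
\[
|\bar a\ip{\Gamma\hat\phi_j,\hat\phi_j}-(\hat c_j-\nu)|\le\delta\hat c_j\le(\hat c_j-\nu)/2 .
\]
Thus $\ip{\Gamma\hat\phi_j,\hat\phi_j}\asymp\hat\lambda_j$. Also $\hat\lambda_j/(\hat\lambda_j+\nu)\asymp\hat\lambda_j/\hat c_j\asymp\hat r_j$. By Lemma~\ref{lem:design}(b),
\begin{align}\label{mu}
\mu=\sum_{j\le\hat p}\frac{\ip{\Gamma\hat\phi_j,\hat\phi_j}}{\hat\lambda_j}\,g_J(\vartheta,\hat\lambda_j)\asymp|J|\hat D .
\end{align}
Next, $c\hat\Sigma\preceq P\Sigma_kP\preceq C\hat\Sigma$, so \ref{F3} gives
\[
\var_*Q_k\asymp\tr(M_k\hat\Sigma M_k\hat\Sigma)\asymp\sum_{j\le\hat p}\hat r_j^2\{b_k(\vartheta)-\bar b_J(\vartheta,\hat\lambda_j)\}^2\le C\hat D .
\]
Summing over $k$ and using Lemma~\ref{lem:design}(a) gives $v\asymp|J|\hat D$ and $\var_*B\le C|J|\hat D$. The bound on $\pr_*(B<\mu/2)$ follows from Markov's inequality and \ref{F2}. Finally, $|T-\eta|\le2|U|/\mu$ when $B\ge\mu/2$, and $|T-\eta|\le C$ always. Applying \ref{F2} to $U$ completes the proof.
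\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Since $D_n\le n$, we have $\pr(\mathcal E^c)\le C(nD_n)^{-2}$. The fourth moment bound therefore follows from Lemmas~\ref{lem:train} and \ref{lem:mom}, because $|J_4|\ge n/4$. By \ref{C1}, $D_n\ge r_1^2\ge c\min(1,\theta_n^2)$. Also $\theta_n^2\ge m/N\ge(m/n)^{1/2}$. Hence $nD_n\ge c\sqrt n$. Part (c) now follows from Lemma~\ref{lem:eig}(c).

For (b), take $J=J_4$ and work conditionally on $\mathcal E$. The variable $U=\sum_ka_k^{-1}(Q_k-\eo_*Q_k)$ is a sum of independent terms whose third absolute moments are at most $C\hat D^{3/2}$. By the Berry--Esseen theorem,
\begin{align}\label{BE}
\sup_x|\pr_*(U/\sqrt v\le x)-\Phi(x)|\le Cn^{-1/2}.
\end{align}
Let $\hat v_0$ be $\hat v$ with the factors $(1-\hat\eta\omega_k)^2$ replaced by $a_k^{-2}$. Then
\[
\eo_*\hat v_0-v=2\sum_{k\in J_4}a_k^{-2}(a_{k'}-a_k)\tr(M_k\Sigma_kM_k\Gamma).
\]
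Each trace lies in $[0,C\hat D]$ by \ref{F3}. The sequence $a_k$ is monotone and bounded, so $\sum_k|a_{k'}-a_k|\le2K$. Hence $|\eo_*\hat v_0-v|\le C\hat D$.

Each term of $\hat v_0$ is independent of all but two of the others, and has second moment at most $C\hat D^2$ by \ref{F2}. It follows that $\eo_*(\hat v_0/v-1)^2\le C/n$. Moreover, $|\hat v-\hat v_0|\le C|\hat\eta-\eta|\hat v_0$. By Markov's inequality, outside an event of conditional probability $Cn^{-1/5}$,
\[
B\ge\mu/2,\qquad|\hat\eta-\eta|\le n^{-1/5},\qquad|\hat v/v-1|\le Cn^{-1/5}.
\]
When these hold, the truncation in Step 5 is inactive, so $(\hat\eta-\eta)/\se=U/\sqrt{\hat v}$. Also $\se^2\le Cv/\mu^2\le C/(nD_n)$, which completes (a). Part (b) follows from \eqref{BE} and the bound $\sup_x|\Phi\{x(1+\epsilon)\}-\Phi(x)|\le C|\epsilon|$ for $|\epsilon|\le1/2$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:phase}}

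We shall split the Gram matrix of the data into independent parts. A change in $\eta$ shifts the part that comes from the weak components, and a Wishart part conceals the shift. Write $\TV$ for the total variation distance between laws, and $\mathsf G(\bm A)=\bm A\bm A^\top$. Let $\bm\Omega_l$ denote an $n\times n$ Wishart matrix with identity scale and $l$ degrees of freedom.

\begin{lem}\label{lem:wish}
If $n\ge3$, $l\ge3n$ and $\bm\Delta$ is a fixed symmetric matrix, then $\TV(\bm\Omega_l,\bm\Omega_l+\bm\Delta)\le C\|\bm\Delta\|_{\Fr}/\sqrt l$.
\end{lem}

\begin{proof}
The density $f(\bm S)\propto(\det\bm S)^{(l-n-1)/2}e^{-\tr\bm S/2}$, extended by zero outside the positive definite cone, is continuously differentiable. The distance is therefore at most $\frac12\int|\partial_{\bm\Delta}f|=\frac12\eo|\xi|$, where
\[
\xi=\tfrac12\{(l-n-1)\tr(\bm\Omega_l^{-1}\bm\Delta)-\tr\bm\Delta\}.
\]
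The moment formulas for the inverse Wishart distribution \citep{rosen} give $\eo\bm\Omega_l^{-1}=\bm I_n/(l-n-1)$ and
\[
\var\{\tr(\bm\Omega_l^{-1}\bm\Delta)\}=\frac{2(\tr\bm\Delta)^2+2(l-n-1)\|\bm\Delta\|_{\Fr}^2}{(l-n)(l-n-1)^2(l-n-3)} .
\]
Thus $\eo\xi=0$. Since $(\tr\bm\Delta)^2\le n\|\bm\Delta\|_{\Fr}^2$, we obtain $\eo\xi^2\le C\|\bm\Delta\|_{\Fr}^2/l$.
\end{proof}

We also need a consequence of rotation invariance. Let $\bm A$ be $n\times l$ with $l\ge n$, and let $\bm A_1$ be $n\times n$ with $\mathsf G(\bm A_1)=\mathsf G(\bm A)$. Then $\bm A=[\bm A_1,\bm 0]\bm O$ for some orthogonal $\bm O$. Hence, for $t\ge0$ and standard Gaussian matrices $\bm E$ and $\bm E_1$,
\begin{align}\label{split}
\mathsf G(\bm A+\sqrt t\bm E)\overset{\mathrm d}{=}\mathsf G(\bm A_1+\sqrt t\bm E_1)+t\bm\Omega_{l-n},
\end{align}
where the two terms on the right are independent.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
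\emph{Step 1: reduction to the Gram matrix.} This reduction is standard \citep[cf.][]{eldan}. Give the eigenvector matrix $\bm O$ of $\Gamma$ the Haar prior. The matrix with rows $V_k^\top$ is then $\bm x\bm O^\top$. Here $\bm x$ is $n\times m$ and independent of $\bm O$, with independent entries $x_{kj}\sim\nd(0,a_k\lambda_j+\nu)$. Two matrices with the same Gram matrix differ by an orthogonal factor on the right. The conditional law of the data given $\bm G_\eta=\mathsf G(\bm x)$ is therefore free of $\eta$.

It suffices to prove that, with $h=|\eta-\eta'|$,
\begin{align}\label{TV}
\TV(\bm G_\eta,\bm G_{\eta'})\le Ch(np_n)^{1/2}.
\end{align}
The testing claim follows at once from \eqref{TV}. For the estimation claim, choose two points of $\Theta$ for which the right side equals $1/2$. Le Cam's two-point bound then gives a risk of at least $h^2/16$.

\emph{Step 2: the direct bound.} We have $|\partial_\eta\log(a_k\lambda_j+\nu)|\le Cr_j$. By Pinsker's inequality, the laws of any set of columns of $\bm x$ under $\eta$ and $\eta'$ are within
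\begin{align}\label{pinsker}
Ch\Big(n\sum_jr_j^2\Big)^{1/2}
\end{align}
in total variation, where the sum is over those columns. If $\nu=0$ and $p^\circ\le8n$, then $\sum_jr_j^2=p^\circ\le8p_n$. If $\nu>0$ and $m\le8n$, then $\tau_n\le\sqrt8\,\nu$, and Lemma~\ref{lem:eig}(a) gives $\sum_jr_j^2\le C(p^\circ+1)\le Cp_n$. Thus \eqref{TV} holds in both situations.

Two cases remain, both with $m>8n$. In each we define $p$, $\lambda_*$, $t$ and $l$ as follows:
\[
\begin{array}{llllll}
\text{(I)}&\nu>0,\ p^\circ<4n:& p=p^\circ,&\lambda_*=\tau_n,& t=\nu,& l=m-p-n;\\[2pt]
\text{(II)}&p^\circ\ge4n:& p=4n,&\lambda_*=\lambda_{4n},& t=a_0\lambda_*/2,& l=3n.
\end{array}
\]
In case (I), $l\ge3m/8$ and $m\nu^2=n\tau_n^2$. In both cases, therefore,
\begin{align}\label{both}
p+1\le5p_n,\qquad\max(\nu,\lambda_{p+1})\le\lambda_*,\qquad l\ge3n,\qquad lt^2\ge cn\lambda_*^2 .
\end{align}

\emph{Step 3: the weak components.} Let $\bm A_\eta=\operatorname{diag}\{a_k(\eta)^{1/2}\}$. The columns $j>p$ of $\bm x$ can be written as $\bm A_\eta\bm Z$ plus independent noise of variance $\nu$, where $\bm Z$ has independent columns $\nd(0,\lambda_j\bm I_n)$. Put $\bm S=\mathsf G(\bm Z)$. By \eqref{split}, the Gram matrix of these columns has the law of the independent sum
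\[
\bm H_\eta+\nu\bm\Omega_{m-p-n},\qquad\bm H_\eta=\mathsf G(\bm A_\eta\bm S^{1/2}+\sqrt\nu\bm E_1).
\]
Construct $\bm H_\eta$ and $\bm H_{\eta'}$ from the same $\bm S$ and $\bm E_1$. Then
\[
\|\bm H_\eta-\bm H_{\eta'}\|_{\Fr}\le Ch\big(\|\bm S\|_{\Fr}+\sqrt\nu\,\|\bm S^{1/2}\bm E_1^\top\|_{\Fr}\big).
\]
With $\Lambda_i=\sum_{j>p}\lambda_j^i$, direct calculation gives
\[
\eo\|\bm S\|_{\Fr}^2=n\Lambda_1^2+n(n+1)\Lambda_2,\qquad\eo\|\bm S^{1/2}\bm E_1^\top\|_{\Fr}^2=n^2\Lambda_1 .
\]
By Lemma~\ref{lem:eig}(a) and \eqref{both}, $\Lambda_1\le Cp_n\lambda_*$ and $\Lambda_2\le Cp_n\lambda_*^2$. Since $p_n\le n$,
\begin{align}\label{shift}
\eo\|\bm H_\eta-\bm H_{\eta'}\|_{\Fr}^2\le Ch^2n^2p_n\lambda_*^2 .
\end{align}

\emph{Step 4: concealing the shift.} We claim that
\begin{align}\label{three}
\bm G_\eta\overset{\mathrm d}{=}\bm\Psi_\eta+\bm H_\eta+t\bm\Omega_l,\qquad\TV(\bm\Psi_\eta,\bm\Psi_{\eta'})\le Ch(np)^{1/2},
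\end{align}
with three independent terms. In case (I), let $\bm\Psi_\eta$ be the Gram matrix of the first $p$ columns, and use \eqref{pinsker}.

In case (II), write the first $4n$ columns as $\bm Y_\eta+\sqrt t\bm E$. Here $\bm Y_\eta$ has independent centered Gaussian entries with variances $a_k\lambda_j+\nu-t\ge(a_k\lambda_j+\nu)/2$. By \eqref{split}, the representation holds with
\[
\bm\Psi_\eta=\mathsf G\{\mathsf G(\bm Y_\eta)^{1/2}+\sqrt t\bm E_2\}+\nu\bm\Omega_{m-p-n},
\]
where $\bm E_2$ is another independent standard Gaussian matrix. Only the law of $\bm Y_\eta$ depends on $\eta$, and its log-variances have bounded derivatives. Pinsker's inequality then gives the bound in \eqref{three}.

Now apply Lemma~\ref{lem:wish} conditionally on $(\bm S,\bm E_1)$. Using \eqref{both}--\eqref{three},
\[
\TV(\bm G_\eta,\bm G_{\eta'})\le Ch(np)^{1/2}+\frac{C\,\eo\|\bm H_\eta-\bm H_{\eta'}\|_{\Fr}}{t\sqrt l}\le Ch(np_n)^{1/2}.\qedhere
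\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
Condition \eqref{poly} implies \ref{C2}. It also implies \ref{C1} for large $n$, since $\nu\theta_n\le\sigma^2\{(1+\log n)/N\}^{1/2}\to0$. We have $\tau_n=\sigma^2/\min\{m,(mn)^{1/2}\}$, so $p_n\asymp\min\{m^{1/\gamma},(mn)^{1/(2\gamma)},n\}$. Apply Theorems~\ref{thm:clt}(c) and \ref{thm:lower}.
\end{proof}

\section{Proofs of Theorem~\ref{thm:eff} and Corollary~\ref{cor:smooth}}

The proofs of parts (a) and (b) use Assumption~\ref{C2} only through \eqref{E}. That inequality implies $r_1\ge c$. With Lemma~\ref{lem:design}, it gives
\begin{align}\label{In}
\mathcal I_n\asymp n\sum_jr_j^2\asymp n\sum_jr_j\ge cn .
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:eff}(a)]
Let $\bar b_j=\bar b_{[n]}(\eta,\lambda_j)$, or zero if $\lambda_j=0$. Choose an interval of length $h=cn^{-1/4}$ in $\Theta$ that contains $\eta$. For $\vartheta$ in this interval, consider the model with dependence parameter $\vartheta$, eigenvectors $\phi_j$ and eigenvalues
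\[
\lambda_j(\vartheta)=\lambda_j\exp\{-\bar b_j(\vartheta-\eta)\}.
\]
For small $c$, this path lies in $\mathcal N_n$.

The coordinates $x_{kj}=\ip{V_k,\phi_j}$ are independent, with variances $c_{kj}=a_k(\vartheta)\lambda_j(\vartheta)+\nu$. Coordinates with zero variance are omitted. Put $z_{kj}=x_{kj}/\sqrt{c_{kj}}$ and $\chi_{kj}=z_{kj}^2-1$. The score of the path is
\[
\dot\ell=\frac12\sum_{k,j}\beta_{kj}\chi_{kj},\qquad\beta_{kj}=\partial_\vartheta\log c_{kj}=\psi_k\{\vartheta,\lambda_j(\vartheta)\}^{1/2}\{b_k(\vartheta)-\bar b_j\}.
\]
By \eqref{In}, $\eo_\vartheta\dot\ell^2=\frac12\sum_{k,j}\beta_{kj}^2=\mathcal I_n\{1+O(h)\}$, uniformly on the interval.

Let $\varpi$ be the squared-cosine prior density on the interval. It vanishes at the endpoints, and its Fisher information is $O(h^{-2})=o(\mathcal I_n)$. We may assume that an estimator $T$ takes values in $\Theta$. Integration by parts gives
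\begin{align}\label{vt}
\int\eo_\vartheta\big[(T-\vartheta)(\dot\ell+\varpi'/\varpi)\big]\varpi(\vartheta)\,d\vartheta=1 .
\end{align}
By the Cauchy--Schwarz inequality, the Bayes risk is at least $\{1-o(1)\}/\mathcal I_n$. This is the van Trees argument \citep[cf.][]{gill}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}(b)]
Since $m/n\to0$, we have $s_n\to\infty$, $m/N\to0$ and, eventually, $m\le q$. Also $\delta=K_0\theta_n\to0$. Hence \ref{C1} holds for large $n$, and
\[
D_n\ge\sum_jr_j^2-K_1\theta_n\sum_jr_j\ge c\,\mathcal I_n/n .
\]
If $\nu=0$, we work on the range of $\Gamma$. In either case, $P=I$ almost surely. Put
\[
\zeta=\delta+s_n^{-1}+|\tilde\eta-\eta| .
\]
By Lemma~\ref{lem:mom}, $\zeta\to0$ in probability. We work on $\mathcal E$ with $\zeta$ small and with $(\vartheta,J)=(\tilde\eta,J_4)$. Define
\[
\tilde\Gamma=\frac{\hat\Sigma-\nu I}{\bar a(\tilde\eta)},\qquad\tilde\Sigma_k=a_k(\tilde\eta)\tilde\Gamma+\nu I,\qquad\tilde{\mathcal I}=\sum_{j\le\hat p}i_{J_4}(\tilde\eta,\hat\lambda_j).
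\]

We first compare $v$ and $\mu$ with $\tilde{\mathcal I}$. The definition of $\mathcal E$ gives $-C\zeta\hat\Sigma\preceq\Gamma-\tilde\Gamma\preceq C\zeta\hat\Sigma$. Consequently,
\[
(1-C\zeta)\Sigma_k\preceq\tilde\Sigma_k\preceq(1+C\zeta)\Sigma_k,\qquad\ip{\Gamma\hat\phi_j,\hat\phi_j}/\hat\lambda_j=1+O(\zeta/\hat r_j).
\]
Substituting \eqref{weights} shows that $2\sum_{k\in J_4}a_k(\tilde\eta)^{-2}\tr(M_k\tilde\Sigma_kM_k\tilde\Sigma_k)=4\tilde{\mathcal I}$. By \ref{F3}, \eqref{mu} and Lemma~\ref{lem:design}(b),
\begin{align}\label{vmu}
v=4\tilde{\mathcal I}\{1+O(\zeta)\},\qquad\mu=2\tilde{\mathcal I}+O\Big(\zeta n\sum_{j\le\hat p}\hat r_j\Big).
\end{align}

Next we compare $\tilde{\mathcal I}$ with $\mathcal I_n$. The min--max principle gives $|\bar a\lambda_j+\nu-\hat c_j|\le\delta\hat c_j$ for all $j$. For $j\le\hat p$, we have $\hat r_j\ge2\delta$, and so
\[
\lambda_j\asymp\hat\lambda_j,\qquad r_j\asymp\hat r_j,\qquad\lambda_j/\hat\lambda_j=1+O(\zeta/r_j).
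\]
The function $\log\psi_k$ is Lipschitz in $(\vartheta,\log\lambda)$, so $\psi_k(\tilde\eta,\hat\lambda_j)=\psi_k(\eta,\lambda_j)+O(\zeta r_j)$. The minimum in \eqref{info} may be taken over a fixed bounded interval, and $J_4$ omits at most $3n/s_n$ indices. Hence
\[
|i_{J_4}(\tilde\eta,\hat\lambda_j)-i_{[n]}(\eta,\lambda_j)|\le C\zeta nr_j,\qquad j\le\hat p .
\]
For $j>\hat p$, \eqref{keep} gives $r_j\le C\delta$, so $i_{[n]}(\eta,\lambda_j)\le C\zeta nr_j$. Summing over $j$ and using \eqref{In}, we obtain $\tilde{\mathcal I}=\mathcal I_n\{1+O(\zeta)\}$.

By \eqref{vmu}, $v/\mathcal I_n\to4$ and $\mu/\mathcal I_n\to2$ in probability. Also $B/\mu\to1$ in probability, since $\var_*B\le C\mu$. With \eqref{BE}, this proves the limit law. The fourth moments of $\mathcal I_n^{1/2}(\hat\eta-\eta)$ are bounded by Theorem~\ref{thm:clt}(a), so the second moments tend to one.

The argument applies to any sequence of points of $\mathcal N_n$. Such points satisfy \eqref{E}, and their information is $\mathcal I_n\{1+o(1)\}$. This proves the uniform statement.
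\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}(c)]
We sharpen \eqref{vt} by subtracting from the score a variable that is uncorrelated with every rotation invariant statistic. The set $\mathcal N_n$ is invariant under rotations of $\HH_m$. By Jensen's inequality, averaging $T$ over rotations does not increase its maximum risk. We may thus assume that $T(\bm x\bm O)=T(\bm x)$ for all orthogonal $\bm O$, where $\bm x=[x_{kj}]$.

Use the path and notation of part (a), and put
\[
F=\{j:m^{1/\gamma}\le j\le2m^{1/\gamma}\},\qquad F'=\{l:m/2<l\le m\}.
\]
For large $n$, these sets are disjoint, $|F'|\ge c\max(n,|F|)$, and $\mathcal I_n\asymp n|F|$. Constants may now also depend on a lower bound for $m/n$. Uniformly in $j\in F$, $l\in F'$ and $\vartheta$,
\begin{align}\label{FF}
c_{kj}\asymp c_{kl}\asymp\nu,\qquad|\beta_{kj}|\le C,\qquad\sum_k\beta_{kj}^2\ge cn,\qquad|\beta_{kl}|\le Cm^{1-\gamma}\to0 .
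\end{align}
The third relation follows from Lemma~\ref{lem:design}(a).

Let $f$ be the density of $\bm x$ at $\vartheta$. Let $\mathcal L_{jl}=\sum_k(x_{kl}\,\partial/\partial x_{kj}-x_{kj}\,\partial/\partial x_{kl})$ be the generator of rotations of columns $j$ and $l$. Define
\[
A_{jl}=\sum_k\frac{\beta_{kj}}{c_{kl}}x_{kj}x_{kl},\qquad\xi_{jl}=-\frac{\mathcal L_{jl}(A_{jl}f)}{f},\qquad\xi=\frac1{|F'|}\sum_{j\in F}\sum_{l\in F'}\xi_{jl}.
\]
For any bounded invariant function $\varphi$, the integral $\int\varphi(\bm x)(A_{jl}f)(\bm x\bm O)\,d\bm x$ does not depend on $\bm O$. Differentiating along the rotation gives $\eo_\vartheta[\varphi\,\xi_{jl}]=0$. In particular,
\begin{align}\label{orth}
\eo_\vartheta\xi=0,\qquad\eo_\vartheta[(T-\vartheta)\xi]=0 .
\end{align}

Write $\rho_k=c_{kj}/c_{kl}$, suppressing $j$ and $l$. Carrying out the differentiation gives
\begin{align*}
\xi_{jl}&=\sum_k\beta_{kj}(\rho_kz_{kj}^2-z_{kl}^2)-\sum_{k,i}\beta_{kj}\rho_k^{1/2}(\rho_i^{1/2}-\rho_i^{-1/2})z_{kj}z_{kl}z_{ij}z_{il}\\
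&=\sum_k\beta_{kj}(\chi_{kj}-\rho_k\chi_{kl})+\xi_{jl}^{(4)} .
\end{align*}
Here $\xi_{jl}^{(4)}$ is a linear combination, with bounded coefficients, of the products $\chi_{kj}\chi_{kl}$ and $z_{kj}z_{kl}z_{ij}z_{il}$ with $k<i$. These are distinct Hermite polynomials of degree four. The $\xi_{jl}^{(4)}$ are therefore orthogonal to one another and to every $\chi_{kj}$, and each has variance at most $Cn^2$. Using \eqref{FF} and $\eo\chi_{kj}^2=2$, we obtain
\begin{align*}
\eo_\vartheta\xi^2&\le C\Big(n|F|+\frac{n|F|^2}{|F'|}+\frac{n^2|F|}{|F'|}\Big)\le C\mathcal I_n,\\
\eo_\vartheta[\xi\dot\ell]&=\sum_{j\in F}\sum_k\beta_{kj}^2-\frac1{|F'|}\sum_{j\in F}\sum_{l\in F'}\sum_k\rho_k\beta_{kj}\beta_{kl}\ge c\,\mathcal I_n .
\end{align*}
There are thus fixed $\epsilon>0$ and $c_2\in(0,1)$ such that $\eo_\vartheta(\dot\ell-\epsilon\xi)^2\le(1-c_2)\mathcal I_n$ for large $n$, uniformly in $\vartheta$.

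By \eqref{orth}, the identity \eqref{vt} remains true with $\dot\ell-\epsilon\xi$ in place of $\dot\ell$. The Cauchy--Schwarz inequality now gives $\liminf_n\mathcal I_nR_n\ge1/(1-c_2)>1$. The last assertion of the theorem follows from (a), (b), and (c) applied along subsequences.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
The projected data follow \eqref{model} in dimension $d=o(n)$, with the same $\nu$. By interlacing, the eigenvalues $\lambda_j'$ of $\Pi_d\Gamma\Pi_d$ satisfy $\lambda_j'\le\lambda_j$. Their differences vanish if $d=m$. Otherwise,
\[
\nu^{-1}\sum_j(\lambda_j-\lambda_j')\le Cmd^{1-\gamma}=Cm^{1/\gamma}(d/m^{1/\gamma})^{1-\gamma}=o(m^{1/\gamma}),
\]
because $d/m^{1/\gamma}\ge(n/m^{1/\gamma})^{1/2}\to\infty$.

The functions $\lambda/(\lambda+\nu)$, its square, and $i_{[n]}(\eta,\lambda)/n$ are Lipschitz in $\lambda$ with constant $C/\nu$. Under \eqref{poly}, the sum of each over the $\lambda_j$ is of order $m^{1/\gamma}$. The projected model therefore satisfies \eqref{E} and has information $\mathcal I_n\{1+o(1)\}$. The proof of Theorem~\ref{thm:eff}(b) applies to it.
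\end{proof}

\begin{thebibliography}{99}
\bibitem[Baik et~al.(2005)]{bbp} Baik, J., Ben Arous, G., and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Annals of Probability}, 33:1643--1697.
\bibitem[Besag(1974)]{besag} Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. \emph{Journal of the Royal Statistical Society, Series B}, 36:192--236.
\bibitem[Bickel(1982)]{bickel} Bickel, P.~J. (1982). On adaptive estimation. \emph{Annals of Statistics}, 10:647--671.
\bibitem[Cai and Yuan(2011)]{caiyuan} Cai, T.~T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. \emph{Annals of Statistics}, 39:2330--2355.
\bibitem[Dette and Hu(2026)]{dettehu} Dette, H. and Hu, Q. (2026). Mean estimation in spatial functional data. arXiv:2610.31949.
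\bibitem[Eldan(2011)]{eldan} Eldan, R. (2011). An efficiency upper bound for inverse covariance estimation. arXiv:1112.0669.
\bibitem[Franks et~al.(2021)]{franks} Franks, C., Oliveira, R., Ramachandran, A., and Walter, M. (2021). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.
\bibitem[Gill and Levit(1995)]{gill} Gill, R.~D. and Levit, B.~Y. (1995). Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79.
\bibitem[Gloter and Jacod(2001)]{gloter} Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. \emph{ESAIM: Probability and Statistics}, 5:225--242.
\bibitem[Halko et~al.(2011)]{halko} Halko, N., Martinsson, P.-G., and Tropp, J.~A. (2011). Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Review}, 53:217--288.
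\bibitem[Hu and Dette(2026)]{hudette} Hu, Q. and Dette, H. (2026). Covariance estimation in spatial functional data: From sparse to dense sampling. arXiv:2612.41558.
\bibitem[Kim(2026)]{kim} Kim, S. (2026). A new class of functional conditional autoregressive models. arXiv:2605.22595.
\bibitem[Mardia(1988)]{mardia} Mardia, K.~V. (1988). Multi-dimensional multivariate Gaussian Markov random fields with application to image processing. \emph{Journal of Multivariate Analysis}, 24:265--284.
\bibitem[McCullagh(2008)]{mccullagh} McCullagh, P. (2008). Marginal likelihood for parallel series. \emph{Bernoulli}, 14:593--603.
\bibitem[Paul(2007)]{paul} Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statistica Sinica}, 17:1617--1642.
\bibitem[Vershynin(2018)]{vershynin} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
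\bibitem[von Rosen(1988)]{rosen} von Rosen, D. (1988). Moments for the inverted Wishart distribution. \emph{Scandinavian Journal of Statistics}, 15:97--109.
\bibitem[Yan and Yao(2026)]{yanyao} Yan, S. and Yao, F. (2026). Functional principal component analysis: Minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.
\bibitem[Zhang et~al.(2016)]{zhang} Zhang, L., Baladandayuthapani, V., Zhu, H., Baggerly, K.~A., Majewski, T., Czerniak, B.~A., and Morris, J.~S. (2016). Functional CAR models for large spatially correlated functional datasets. \emph{Journal of the American Statistical Association}, 111:772--786.
\end{thebibliography}

\end{document}
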